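# Minimax identification of the nonlinearity in Wiener-Hammerstein systems with non-Gaussian input

Claude

*Autonomous unpublished manuscript*

**Abstract:** The static characteristic of a Wiener-Hammerstein system is estimated from one record of $M$ input-output pairs. Both linear blocks are unknown, have unit gain, and may be IIR with a known exponential envelope. The characteristic lies in a known Hölder ball of order $s\ge1$ and need not be invertible. The input is i.i.d. on a bounded interval with an unknown continuous positive density, and the output noise is sub-Gaussian. We construct an estimate whose mean squared uniform error on compact subintervals is $O((\log^2M/M)^{2s/(2s+1)})$, uniformly over the class. For Gaussian white noise and a bounded input density this order is optimal, including the power of the logarithm. The earlier bound for the kernel estimate decays more slowly than every power of $M$. The new estimate is not computationally efficient.

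**Keywords:** Wiener-Hammerstein system, nonparametric identification, minimax rate, IIR dynamics, ridge functions.

## 1. INTRODUCTION

In a Wiener-Hammerstein system neither the argument nor the value of the nonlinearity is measured. Gaussian excitation helps to separate the blocks; see Greblicki and Pawlak [2008] and, for a sandwich with an FIR first block, Hu and Jiang [2013]. Pawlak et al. [2007] admit other inputs for Wiener systems with a parametrized linear part.

The closest work is Mzyk [2010], which extends Mzyk [2007] and admits IIR blocks, non-Gaussian input and a non-invertible characteristic together. Its estimate averages the outputs observed after the input has stayed near the estimation point for some time. Theorem 2 there states mean square consistency. For Lipschitz characteristics the accompanying error bound has the form $\exp\{-c(\log M)^{1-w}\}$, with $1/2<w<1$. Data selection of this kind was developed further by Mzyk [2012] and by Mzyk and Wachel [2017]. We know of no earlier polynomial rate for the whole class. Prediction bounds such as those of Ziemann et al. [2022] concern the input-output map and do not separate the hidden block from it.

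A Wiener system is a single-index regression with infinitely many regressors. In fixed dimension, Lepski and Serdyukova [2014] showed that an unknown index raises the pointwise squared risk to the order $(\log M/M)^{2s/(2s+1)}$, and they attained this order in dimension two. Serdyukova [2026] gives multi-index lower bounds. Our lower bound follows the same mechanism. The main difficulty is the upper bound, because the output of a sandwich is a sum of infinitely many overlapping ridge functions with unknown directions.

The contribution is as follows.

- In Section 3 we prove that the input-output map determines the characteristic stably, with a loss that is subexponential in the memory length. We also construct weights that extract one scale of the characteristic for two candidate filters at once.
- In Section 4 we obtain the rate $(\log^2M/M)^{2s/(2s+1)}$ under (A1)-(A4) below. We prove it minimax for Gaussian white noise and a bounded input density. For Lipschitz characteristics the rate is $(\log^2M/M)^{2/3}$.
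- In Section 5 we show that, for Wiener systems, the pointwise upper bound needs the input density to be continuous and positive only near the estimation point.

Two general devices are borrowed. Combining pairwise linear estimates by a min-max rule is taken from Juditsky and Nemirovski [2018], who build on Donoho [1994] and Cai and Low [2004]. Removing ridge functions by directional differences is classical; see Buhmann and Pinkus [1999] and Pinkus [2013].

## 2. STATEMENT OF THE PROBLEM

We observe $\{(u_k,y_k)\}_{k=1}^M$ from the system

$$y_k=\sum_{i\ge0}\gamma_i\,\mu\Big(\sum_{j\ge0}\lambda_ju_{k-i-j}\Big)+z_k, \tag{1}$$

and estimate $\mu$ on $U=(-\frac12,\frac12)$. The choice $\gamma=(1,0,0,\dots)$ gives the Wiener system.

### 2.1 Assumptions

For $\beta>0$, let $\|g\|_{C^\beta}$ be the sum of the sup norms of the derivatives of order below $\beta$ and the Hölder constant, with exponent $\beta+1-\lceil\beta\rceil$, of the last of them. The norm in $C^0$ is the sup norm.

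**(A1)** The input is i.i.d. with values in $U$. Its unknown density $f$ is continuous and positive on $U$.

**(A2)** For known $c_1\ge1$ and $0<\rho<1$, we have $|\lambda_j|,|\gamma_j|\le c_1\rho^j$. Moreover $\sum\lambda_j=\sum\gamma_j=1$.

**(A3)** For known $s\ge1$ and $c_2>0$, we have $\mu\in\mathcal H=\{g:\|g\|_{C^s(\mathbb R)}\le c_2\}$.

**(A4)** The noise is independent of the input, and $E\exp(\sum a_kz_k)\le\exp(\sigma^2\sum a_k^2/2)$ for all finite real sequences $\{a_k\}$. The constant $\sigma$ is unknown.

### 2.2 Comments on the assumptions

1) Unit gains fix the usual scale ambiguity. The blocks need not be rational or minimum phase, and their delays are unknown. The characteristic may be affine or nearly affine, so the individual filters need not be identifiable.

2) Assumption (A4) covers stable linear filtrations of centred, bounded i.i.d. noise and of Gaussian white noise.

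3) The case $s=1$ corresponds to the Lipschitz condition used in Mzyk [2010] for rates and for sandwich systems. The consistency statement of that paper also allows almost everywhere continuous $\mu$, ergodic noise and unknown $c_1$. We claim no rate in that generality.

## 3. BACKGROUND OF THE APPROACH

Constants $c,C>0$ may depend on $c_1,c_2,\rho,s,\sigma,f$ and on fixed auxiliary parameters. They never depend on the system, on $M$, or on the memory length $n$.

Let $\mathcal L_n$ be the set of sequences supported on $\{0,\dots,n-1\}$ with $|\lambda_j|\le2c_1\rho^j$ and sum one. For large $n$, truncation and renormalization map a filter satisfying (A2) into $\mathcal L_n$ with $\ell_1$ error at most $C\rho^n$.

Write $\mathbf u_k=(u_k,u_{k-1},\dots)$ for the regressor at time $k$. The symbol $u=(u_0,u_1,\dots)$ denotes a generic regressor, and $P$ its law. With $(S\lambda)_j=\lambda_{j-1}$, the noise-free output is $F(\mathbf u_k)$, where

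$$F(u)=F_{\lambda,\gamma,\mu}(u)=\sum_i\gamma_i\,\mu(\langle S^i\lambda,u\rangle).$$

Let $f_a$ be $f$ conditioned on $[-a,a]$, and let $P_a$ be the corresponding product law.

### 3.1 Directions

A *direction* is a sequence $v=S^i\lambda$ with $i\in\mathbb Z$ and $\lambda\in\mathcal L_n$. Its *$J$-window* is $\{i,\dots,i+J-1\}$, and its *pivot* is an index maximizing $|v_j|$. Put $I_v(a)=[-a\|v\|_1,a\|v\|_1]$. This interval contains $[-a,a]$.

**Proposition 1.** There are constants $c_0>0$ and $J_0$ such that the following hold for all directions $v,w$.

(a) The pivot $p$ of $v$ lies in its $J_0$-window, and $|v_p|\ge c_0$. Also $\|v-S^iv\|_1\ge c_0$ for $i\ne0$.

(b) Let $p$ be any index with $|v_p|\ge c_0/2$, and put $\kappa=w_p/v_p$ and $r=w-\kappa v$. Then

$$r_p=0,\qquad |1-\kappa|\le\|r\|_1,\qquad c\|v-w\|_1\le\|r\|_1\le C\|v-w\|_1 .$$

There is a vector $e$ with at most two nonzero entries, bounded by $C$, such that $\langle w,e\rangle=0$ and $\langle v,e\rangle=\|r\|_\infty$. If $\|v-w\|_1\ge\Delta_0>0$, then $|r_k|\ge c$ for some $k$ in the $J$-window of $v$ or of $w$, where $c$ and $J$ depend on $\Delta_0$.

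(c) Let the coordinates of $u$ be independent with values in $U$. If the pivot coordinate has density at most $C$, then $\langle v,u\rangle$ has density at most $C/c_0$. For $0<a<a'<\frac12$ there is $J$ such that $\langle v,u\rangle$ has density at least $c$ on $I_v(a)$ whenever the coordinates in the $J$-window of $v$ have density $f_{a'}$.

(d) For every finitely supported $r\ne0$, the density of $\langle r,u\rangle$ under $P$ is at least $c/\|r\|_2$ on some interval of length $c\|r\|_2$.

*Proof.* (a) The entries sum to one and their tails are uniformly small, which gives the claims about the pivot. For the last claim, telescope along $p,p-i,p-2i,\dots$.

(b) The inequalities follow from $\sum r_k=1-\kappa=(v_p-w_p)/v_p$. Take $e=\pm(w_k\mathbf e_p-w_p\mathbf e_k)/v_p$, where $|r_k|$ is maximal and $\mathbf e_k$ is a coordinate vector. The last claim holds because $r$ has $\ell_1$ mass at most $C\rho^J$ outside the two windows.

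(c) Condition on the non-pivot coordinates. This gives the upper bound. For $y\in I_v(a)$, the point $u_k^*=y\operatorname{sgn}(v_k)/\|v\|_1$ satisfies $\langle v,u^*\rangle=y$ and $|u^*_k|\le a$. With probability at least $c$, the non-pivot coordinates in the window are within a small constant of $u^*$. For large $J$, the value of $u_p$ solving $\langle v,u\rangle=y$ then lies in $[-a',a']$, where $f_{a'}\ge c$.

(d) Let $\|r\|_2=1$. Write $f$ as a mixture that gives weight $\varepsilon>0$ to a centred uniform density, and label each coordinate by its component. Split $\langle r,u\rangle=S_1+S_2$, where $S_1$ collects the uniform coordinates.

The event $E_1$ that these coordinates carry $\sum r_k^2\ge\varepsilon/2$ has probability at least $\varepsilon/2$. Since $\operatorname{var}S_2\le1$, for every fixed $c'>0$ some interval $I$ of length $c'$ satisfies $P(E_1,S_2\in I)\ge c$.

Given $S_2$ and labels in $E_1$, the variable $S_1$ is symmetric and unimodal. It has standard deviation $\varsigma\in[c,1]$ and fourth moment at most $3\varsigma^4$. The Paley-Zygmund and Chebyshev inequalities give $P(\varsigma/2\le|S_1|\le4\varsigma)\ge1/8$. Hence its density is at least $c$ on $[-\varsigma/2,\varsigma/2]$. For small $c'$ the density of $S_1+S_2$ is therefore at least $c$ on $I$. ■

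### 3.2 Stability of the characteristic

Write $\nabla_tg(y)=g(y+t)-g(y)$. We use Whitney's inequality (DeVore and Lorentz [1993], Chapter 6) in the form

$$\inf_{\deg\Pi<k}\|g-\Pi\|_{L^1(I)}\le C\sup_{0<t\le t_0}\int_{\{y:\ y,\,y+kt\in I\}}|\nabla_t^kg(y)|\,dy, \tag{2}$$

where $\Pi$ is a polynomial and $C$ depends only on $k$ and an upper bound for $|I|/t_0$.

**Proposition 2.** For every $0<b<\frac12$ and $\eta>0$ there is $C$ such that, for all $n$, all $\lambda,\gamma,\tilde\lambda,\tilde\gamma\in\mathcal L_n$ and all continuous $\mu,\tilde\mu$,

$$\|\mu-\tilde\mu\|_{L^1[-b,b]}\le Ce^{\eta n}\,E\big|F_{\lambda,\gamma,\mu}-F_{\tilde\lambda,\tilde\gamma,\tilde\mu}\big|. \tag{3}$$

*Proof.* We may assume $n\ge J_0$. Denote the difference on the right by $D$, and put $X_i=\langle S^i\lambda,u\rangle$ and $\tilde X_i=\langle S^i\tilde\lambda,u\rangle$. Fix $b\le a_0<\dots<a_6<\frac12$ with $\int_{-a_0}^{a_0}f\ge e^{-\eta}$.

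Call a quantity *small* if it is at most $Ce^{C'\eta n}E|D|$, with $C'$ an absolute constant. Multiplication by a fixed power of $n$ preserves smallness. As $\eta$ is arbitrary, it suffices to prove that the left side of (3) is small.

All difference steps below are bounded by a sufficiently small constant, so that the resulting displacements are less than half of each gap between $a_0,\dots,a_6,\frac12$. Consider a law obtained by conditioning each coordinate on some $[-a_k,a_k]$ and then displacing boundedly many coordinates in this way. On any $3n$ coordinates it has density at most $Ce^{3\eta n}$ with respect to $P$. The same holds with respect to $P_{a_3}$ if only $k\le2$ is used. Thus smallness in $L^1$ passes to these laws.

Let $\Delta=\min_d\|\tilde\lambda-S^d\lambda\|_1$. After exchanging the systems if necessary, the minimum is attained at some $d\ge0$. Fix $\Delta_0\le c_0/4$ smaller than all the gaps.

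*Step 1: isolating one term.* Let $i_0$ be the pivot of $\tilde\gamma$, and let $p<2J_0$ be the pivot of $v=S^{i_0}\tilde\lambda$. A difference along $t\mathbf e_p/v_p$ removes all but at most $m_1=4J_0$ terms of $D$. By Proposition 1(b), each remaining term whose direction is at least $\Delta_0$ from $v$ is removed by a difference along $te$, with $e$ bounded and $\langle v,e\rangle=1$. Each of these differences acts on $\tilde\mu(\tilde X_{i_0})$ as $\nabla_t$. We repeat one of them if needed, so that there are $m_1$.

If $\Delta\ge\Delta_0$, only the term $\tilde\gamma_{i_0}\tilde\mu(\tilde X_{i_0})$ survives. Proposition 1(c) under $P_{a_6}$, together with (2), shows that $\tilde\mu$ is within a small $L^1(I_{\tilde\lambda}(a_5))$ distance of a polynomial of degree below $m_1$. The symmetric statement holds for $\mu$. In this case go to Step 4.

Suppose $\Delta<\Delta_0$, which forces $d<J_0$. By Proposition 1(a), at most one further term survives. Proposition 1(b), with $\|r\|_\infty\ge\|r\|_1/(2n)$, removes it by a difference acting on $\tilde\mu$ as $\nabla_\tau$, for any $|\tau|\le c\Delta/n$. Thus $\nabla_t^{m_1}\nabla_\tau\tilde\mu$ is small in $L^1(I_{\tilde\lambda}(a_5))$. Telescoping over $O(n)$ steps shows that

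$$\|\nabla_t^{m_1}\nabla_\tau\tilde\mu\|_{L^1(I_{\tilde\lambda}(a_4))}\ \text{ is small, uniformly in } 0<t\le t_0,\ |\tau|\le\Delta. \tag{4}$$

*Step 2: passing to a common first filter.* Fix a smooth probability density $\varphi$ supported in $[-a_0,a_0]$. Choose a polynomial $\Pi$ of degree at most $m_1$ such that $g=\tilde\mu-\Pi$ and $G=g*\varphi$ satisfy $G^{(k)}(0)=0$ for $k\le m_1$.

By (2) and (4), $\nabla_\tau g$ is within a small $L^1(I_{\tilde\lambda}(a_4))$ distance of a polynomial $\Pi_\tau$ of degree below $m_1$. Consequently $G^{(k)}(\tau)-(\Pi_\tau*\varphi)^{(k)}(0)$ is small for $k\le m_1$ and $|\tau|\le\Delta$. The case $k=m_1$ shows that $G^{(m_1)}$ is small on $[-\Delta,\Delta]$. By integration, so are the lower derivatives, and hence so are the coefficients of $\Pi_\tau$. It follows that $\nabla_\tau g$ itself is small in $L^1(I_{\tilde\lambda}(a_4))$.

If $\Delta>0$ and $|X-\tilde X|\le\Delta/2$, comparison with $g(X+\tau)$ for $|\tau|\le\Delta/2$ gives

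$$|g(X)-g(\tilde X)|\le\frac1\Delta\int_{-\Delta}^{\Delta}\big(|\nabla_\tau g(X)|+|\nabla_\tau g(\tilde X)|\big)\,d\tau. \tag{5}$$

Under $P_{a_3}$, the variables $X_{i+d}$ and $\tilde X_i$ differ by at most $\Delta/2$, lie in $I_{\tilde\lambda}(a_4)$, and have bounded densities. Hence $g(X_{i+d})-g(\tilde X_i)$ is small in $L^1(P_{a_3})$; for $\Delta=0$ it vanishes. Therefore

$$D'=\sum_ig_i(X_i)-\sum_i\tilde\gamma_i\Pi(\tilde X_i),\qquad g_i=\gamma_i\mu-\tilde\gamma_{i-d}\,g,$$

is small in $L^1(P_{a_3})$. Note that $D'(x,x,\dots)=\mu(x)-\tilde\mu(x)$.

*Step 3: every $g_i$ is almost a polynomial.* Put $I=I_\lambda(a_1)$. On two-sided sequences, let $P^*$ be the product law with density $f_{a_2}$ in the $J$-window of $\lambda$ and $f_{a_0}$ elsewhere. Choose $J$ so that $X_0$ has density at least $c$ on $I$. Then choose $J'\ge J_0$ so that $|X_{-j}|\le\frac12(a_0+a_1)\|\lambda\|_1$ for $j>J'$.

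As in Step 1, there is a product $\nabla^*_t$ of a fixed number $m_2>m_1$ of differences that acts on functions of $X_0$ as $\nabla_t^{m_2}$ and removes all functions of $X_i$ with $i\ge-J'$, $i\ne0$. Let $N(\phi)$ be the $L^1(I)$ distance from $\phi$ to the polynomials of degree below $m_2$, and let $E_t=\{X_0,X_0+m_2t\in I\}$. The density bounds and (2) give, for a small constant $t_0$,

$$cN(\phi)\le\sup_{0<t\le t_0}E^*\big[1_{E_t}|\nabla_t^*\phi(X_0)|\big]\le CN(\phi),\qquad E^*|\nabla_t^*\phi(X_{-j})|\le CN(\phi)\quad(j\ge1). \tag{6}$$

In the last inequality the left side is zero for $j\le J'$, and for $j>J'$ all arguments of $\phi$ stay in $I$.

Apply $\nabla_t^*$ to $D'(u_{-k},u_{-k+1},\dots)$. The polynomial part disappears, so

$$E^*\Big|\sum_{i\le k}\nabla_t^*g_i(X_{i-k})\Big|\ \text{ is small, uniformly in } k\ge0. \tag{7}$$

When $k$ is the pivot of $\gamma$, only the term $i=k$ is present. Thus $N(\mu-Rg)$ is small, where $R=\tilde\gamma_{k-d}/\gamma_k$. With $B_i=R\gamma_i-\tilde\gamma_{i-d}$, every $N(g_i-B_ig)$ is then small.

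It remains to show that $|B_i|N(g)$ is small, and we may assume $N(g)>0$. By (6), for a suitable $t$ the numbers

$$A_j=E^*\big[1_{E_t}\operatorname{sgn}(\nabla_t^*g(X_0))\,\nabla_t^*g(X_{-j})\big],\qquad j\ge0,$$

satisfy $A_0\ge cN(g)$ and $|A_j|\le CA_0$. By (6) and (7), all terms of the convolution $A*B$ are small.

The power series with constant term one and coefficients bounded by $C$ form a compact family of holomorphic functions on the unit disc. Each of them is zero-free on some circle with radius in $[e^{-2\eta},e^{-\eta}]$. By compactness, each has modulus at least $c$ on some such circle. Applied to $\sum A_jz^j/A_0$, this shows that $A_0\sum B_iz^i$ is small on that circle. Since $B_i=0$ for $i\ge2n$, Cauchy's inequality shows that every $A_0|B_i|$ is small. Hence every $N(g_i)$ is small.

*Step 4: restriction to constant inputs.* Put $D'=D$ when $\Delta\ge\Delta_0$. In both cases $D'$ is the sum of a polynomial $\Omega$ of bounded degree in at most $3n$ variables and of $O(n)$ terms $\phi(\langle v,u\rangle)$, each with $\|\phi\|_{L^1(I_v(a_0))}$ small. Thus $\Omega$ is small in $L^1(P_{a_0})$.

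Expand $\Omega$ in products of the orthonormal polynomials of $f_{a_0}$. Only polynomially many products occur, and they are uniformly bounded. So all coefficients are small, and $\Omega$ is small uniformly on the cube $[-a_0,a_0]^{3n}$. Setting $u=(x,x,\dots)$ and integrating over $|x|\le a_0$ proves (3). ■

### 3.3 Weights for one scale

From now on $M$ is large, and

$$h=(\log^2M/M)^{1/(2s+1)},\qquad n=\lceil2\log M/\log(1/\rho)\rceil,\qquad m=\lceil4s+8\rceil .$$

Take a smooth kernel $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m$. Write $K_t=t^{-1}K(\cdot/t)$ and $\psi_t=K_t-K_{2t}$. Let $t_j=2^jh$, and let $j^*$ be the largest index with $t_{j^*}\le h^{1/4}$. For an estimation point $x$, put

$$T_j\mu=\int\psi_{t_j}(a)\mu(x+a)\,da\quad(0\le j<j^*),\qquad T_{j^*}\mu=\int K_{t_{j^*}}(a)\mu(x+a)\,da .$$

For $\mu\in\mathcal H$, Taylor's formula gives

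$$\Big|\mu(x)-\sum_{j\le j^*}T_j\mu\Big|\le Ch^s,\qquad |T_j\mu|\le Ct_j^s\quad(j<j^*). \tag{8}$$

Proposition 2 will suffice for $T_{j^*}$. The finer scales need a sharper construction. Put $\delta_j=2^{-js}h/\sqrt n$. For $\theta,\theta'\in\mathcal L_n$, define the symmetric quantity

$$\alpha(\theta,\theta')=\min_{d\in\mathbb Z}\sin\angle(\theta',S^d\theta),$$

with angles taken in $\ell_2$.

**Proposition 3.** Let $|x|\le b<\frac12$, $j<j^*$, $t=t_j$ and $\theta,\theta'\in\mathcal L_n$. Put $\Lambda=1+\min\{\sqrt n,\,t/\alpha(\theta,\theta')\}$. There are an integer $L\le C(j+1)$ and a function $W$ of the first $L+n$ coordinates such that, with $\Gamma=C2^{j/8}\Lambda$,

$$|W|\le\Gamma/t,\qquad E\big[\,|W|\ \big|\ u_L,u_{L+1},\dots\big]\le\Gamma, \tag{9}$$

$$|E[WF_{\lambda,\gamma,\mu}]-T_j\mu|\le C2^{-j/2}h^s. \tag{10}$$

Inequality (10) holds for all $\mu\in\mathcal H$, all $\gamma\in\mathcal L_n$, and all $\lambda\in\mathcal L_n$ within $\ell_2$ distance $\delta_j$ of $\theta$ or of $\theta'$.

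*Proof. Step 1: groups.* Fix a small $\Delta_0\le c_0/4$. By Proposition 1(a), the set $\{S^i\theta,S^i\theta':i\ge0\}$ splits into groups of one or two vectors, with $\ell_1$ distances below $\Delta_0$ inside a group and at least $\Delta_0$ between groups. Select the groups that contain a vector with shift

$$i\le i^*=\lceil(s+1)j\log2/\log(1/\rho)\rceil .$$

All their pivots are below $i^*+2J_0$. Let $L$ be $i^*$ plus a constant, large enough that $[0,L)$ contains all windows used below of the directions with shift at most $i^*+2J_0$. Call the coordinates in $[0,L)$ the *head* and the others the *tail*.

*Step 2: measures on the non-pivot coordinates.* Consider a selected pair $\{v,w\}$. Let $p$ be the pivot of $v$, so that $\kappa=w_p/v_p\in[\frac34,\frac54]$. Put

$$r=w/\kappa-v,\quad A=\langle v,u\rangle-x,\quad \xi=\sum_kr_k(u_k-x),\quad B=A+\xi=(\langle w,u\rangle-x)/\kappa .$$

The variable $\xi$ does not involve $u_p$. Moreover

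$$|\xi|\le\|r\|_1\le C\Delta_0,\qquad \|r\|_1\le\sqrt{2n}\,\|r\|_2,\qquad \|r\|_2\ge c_0\,\alpha(\theta,\theta').$$

We build a probability measure $Q$ under which $\xi$ has a smooth density $\chi$, and a signed measure $Q'$ whose $\xi$-marginal has density $\chi'$.

Under $Q$, the non-pivot head coordinates are independent of each other and of the tail. Those in a long fixed window of $v$ have a fixed narrow smooth density centred at $x$. The others have a smooth density $q\le(1+\eta)f$ with compact support in $U$, which exists by (A1). Choose the window, the width and $\Delta_0$ so that $|A|\le3t+3\|r\|_1$ forces $u_p$ into a fixed compact subset of $U$. Choose $\eta$ so that $(1+\eta)^L\le C2^{j/16}$. There are two cases.

- If the head part of $r$ has norm at least $\|r\|_2/2$, give the tail the law $P$. Take a head index $k$ with $|r_k|\ge\|r\|_2/(2\sqrt L)$. Obtain $Q'$ by replacing the density $q_k$ of $u_k$ by $q_k'/r_k$.
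- Otherwise, apply Proposition 1(d) to the tail part of $\xi$, and let $\chi_0$ be a fixed smooth bump density rescaled to the resulting interval. Reweight $P$ on the tail by $\chi_0$ divided by the density of that tail part. Obtain $Q'$ by using $\chi_0'$ in place of $\chi_0$.

In both cases, each $R\in\{Q,\|r\|_2Q'\}$ is a product of smooth head factors and a tail factor whose $P$-density is bounded by $C$. All head factors except at most one are probability densities, and all have $C^m$ norm at most $C\sqrt L$. The total variation of $R$ is at most $C\sqrt L$, and $|dR/dP|\le C\sqrt L\,2^{j/16}$.

*Step 3: prescribing both marginals.* Let $[\phi,A,R]$ be the measure on inputs that equals $\phi(a)\,da\otimes R$ when $u_p$ is replaced by the coordinate $A$. Its $P$-density is $|v_p|\phi(A)f(u_p)^{-1}dR/dP$. Define $[\phi,B,R]$ likewise.

Let $\Psi$ be the compactly supported primitive of $\psi_1$. Put $\check\chi(a)=\chi(-a)$ and

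$$\Phi=\Psi(\kappa\,\cdot/t)-\Psi(\cdot/t)*\chi,\qquad\text{so that}\qquad\Phi'=\psi_{t/\kappa}-\psi_t*\chi .$$

Define

$$\nu=[\psi_t,A,Q]+[\Phi',B,Q]-[\Phi'*\check\chi,A,Q]+[\Phi*\check\chi,A,Q']. \tag{11}$$

Since $Q'$ has mass zero, the $A$-marginal of $\nu$ is $\psi_t$. Its $B$-marginal is

$$\psi_t*\chi+\Phi'-\Phi'*\check\chi*\chi+\Phi*\check\chi*\chi'=\psi_{t/\kappa}.$$

Thus both $\mu(\langle v,u\rangle)$ and $\mu(\langle w,u\rangle)$ have $\nu$-integral exactly $T_j\mu$. For a group with one vector, use only the first term of (11), with tail law $P$.

For $\phi$ having a compactly supported $m$-th primitive $\phi^{(-m)}$, set

$$\|\phi\|_*=t\|\phi\|_\infty+\|\phi\|_1+t^{-m}\|\phi^{(-m)}\|_1 .$$

Convolution with a probability density does not increase this norm. We have $\|\psi_t\|_*+\|\Phi'\|_*\le C$. The mean value theorem and $|\kappa-1|\le C\|r\|_1$ give

$$\|\Phi\|_*\le C\min(t,\|r\|_1)\le C\Lambda\|r\|_2.$$

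So every term of (11) can be written with $R$ as in Step 2 and with a profile $\phi$, supported in $[-1,1]$, such that $\|\phi\|_*\le C\Lambda$.

Let $W$ be the $P$-density of the sum of the measures $\nu$ over the selected groups. This sum has at most $8L$ terms, and (9) follows.

*Step 4: bias.* Split a function $G$ as $(G-G*K_t)+G*K_t$, and integrate the second part by parts $m$ times. This gives

$$\Big|\int\phi\,G\Big|\le C\|\phi\|_*\,t^\beta\|G\|_{C^\beta[-2,2]},\qquad0\le\beta\le m. \tag{12}$$

Take a term of (11), with profile variable $a$, and a direction $w'$ from any other group. If $w'_p=0$, the term integrates $\mu(\langle w',u\rangle)$ to zero, because $\int\phi=0$. Otherwise the shift of $w'$ is at most $p$, and

$$\langle w',u\rangle=x+\kappa'a+\sum_{k\ne p}r'_k(u_k-x),\qquad|\kappa'|\le C .$$

By Proposition 1(b), applied with $v$ for an $A$-term and with $w$ for the $B$-term, some head index has $|r'_k|\ge c$. Integration over this coordinate smooths $\mu$. Hence the $R$-integral of $\mu(\langle w',u\rangle)$ has $C^m$ norm at most $C\sqrt L$ as a function of $a$. By (12), the term contributes at most $C\sqrt L\Lambda t^m$.

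Now replace a direction $S^i\theta$ by $S^i\lambda$; the case of $\theta'$ is identical. The vector $e=S^i(\lambda-\theta)$ has sum zero and $\|e\|_2\le\delta_j$. Therefore

$$\langle e,u\rangle=\sum_ke_k(u_k-Eu_k)=\zeta+\zeta'a,$$

where $|\zeta'|\le C\delta_j$ and $\zeta$ does not depend on $a$. The head contributes at most $C\sqrt L\delta_j$ to $|\zeta|$, and the tail contribution has $L^1(P)$ norm at most $\delta_j$. Thus $\int|\zeta|\,d|R|\le CL\delta_j$.

For every $y$, the function $a\mapsto\mu(y+\kappa'a+\zeta+\zeta'a)-\mu(y+\kappa'a)$ has $C^{s-1}[-2,2]$ norm at most $C(|\zeta|+|\zeta'|)$. This is the Lipschitz bound when $s=1$, and follows by writing the increment as an integral of $\mu'$ when $s>1$. By (12), each term changes by at most $CL\Lambda\delta_jt^{s-1}$.

Finally, sum over $i$ with the weights $\gamma_i$. Use $\sum\gamma_i=1$, and use (8) for the unselected directions. The left side of (10) is at most

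$$CL^2\Lambda(t^m+\delta_jt^{s-1})+C\rho^{i^*}t^s\le C(j+1)^22^{-j}h^s,$$

because $\Lambda\le2\sqrt n$ and $t^m\le h^{s+2}$. ■

## 4. ESTIMATION OF THE STATIC CHARACTERISTIC

### 4.1 The multiscale estimate

Let $\mathcal N$ be a maximal $1/M$-separated subset of $\mathcal L_n$ in $\ell_1$. A volume comparison gives $\log|\mathcal N|\le Cn^2$. At each scale we cover $\mathcal N\times\mathcal N\times\mathcal H$ by cells $\mathcal C_\theta$, $\theta\in\Theta_j$.

- For $j<j^*$, let $\Theta_j$ be a maximal $\delta_j$-separated subset of $\mathcal N$ in $\ell_2$. The cell $\mathcal C_\theta$ consists of the triples $(\lambda,\gamma,\mu)$ with $\|\lambda-\theta\|_2\le\delta_j$. Let $N_{\theta\theta'}$ count the $\theta''\in\Theta_j$ with $\alpha(\theta,\theta'')\le\alpha(\theta,\theta')$.
- For $j=j^*$, let $\Theta_j=\mathcal N^2$. The cell $\mathcal C_\theta$ consists of the triples with $(\lambda,\gamma)=\theta$. Let $N_{\theta\theta'}=|\Theta_j|$.

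Put $H_{\theta\theta'}=n+2\log(N_{\theta\theta'}N_{\theta'\theta})$. This quantity is symmetric, and

$$\sum_{\theta'}e^{-H_{\theta\theta'}}\le e^{-n}\sum_{k\ge1}k^{-2}\le1. \tag{13}$$

Sums over time now run over the $M'$ indices $M/2<k\le M$. Let $\omega^{\theta\theta'}=\omega^{\theta'\theta}$ be the minimizer of least norm of the convex function

$$\mathcal R_{\theta\theta'}(\omega)=\sup_{(\lambda,\gamma,\mu)\in\mathcal C_\theta\cup\mathcal C_{\theta'}}\Big|\sum_k\omega_kF_{\lambda,\gamma,\mu}(\mathbf u_k)-T_j\mu\Big|+\sqrt{H_{\theta\theta'}}\,\|\omega\|_2 .$$

It depends on the data only through the observed inputs. The estimate is

$$\widehat T_j=\min_{\theta\in\Theta_j}\max_{\theta'\in\Theta_j}\sum_k\omega_k^{\theta\theta'}y_k,\qquad\widehat\mu_M(x)=\sum_{j=0}^{j^*}\widehat T_j . \tag{14}$$

To estimate the whole curve, evaluate (14) on a grid of spacing $1/M$ and use the nearest grid point. Neither $f$ nor $\sigma$ is used.

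### 4.2 Limit properties

*The rate of convergence.*

**Theorem 4.** Under (A1)-(A4), for every $0<b<\frac12$ there are $C$ and $M_0$, independent of $(\lambda,\gamma,\mu)$, such that

$$E\sup_{|x|\le b}|\widehat\mu_M(x)-\mu(x)|^2\le C\Big(\frac{\log^2M}{M}\Big)^{2s/(2s+1)},\qquad M\ge M_0. \tag{15}$$

*Proof.* Enlarge $b$ slightly and fix $|x|\le b$. For a random variable $Y$, write $\|Y\|_{L^\beta}=(E|Y|^\beta)^{1/\beta}$. Put $\varepsilon_j=2^{-j/4}h^s$ for $j<j^*$, and $\varepsilon_{j^*}=h^s$. We first show that, for every pair of cells and $H=H_{\theta\theta'}$,

$$\big\|\min_\omega\mathcal R_{\theta\theta'}(\omega)\big\|_{L^H}\le C\varepsilon_j. \tag{16}$$

*Step 1: comparison weights.* We test the criterion at $\omega_k=W(\mathbf u_k)/M'$. For $j<j^*$, take $W$ from Proposition 3.

For $j=j^*$, consider the linear space of differences $F-\tilde F$, where the filters of $F$ and $\tilde F$ are $\theta$ and $\theta'$ and the characteristics are continuous. By Proposition 2, the functional $F-\tilde F\mapsto T_{j^*}(\mu-\tilde\mu)$ is well defined on this space. Its norm with respect to $L^1(P)$ is at most $Ch^{-1/4}e^{\eta n}\le Ch^{-3/8}$, for a suitable fixed $\eta$. The Hahn-Banach theorem gives a function $W$ of $2n$ coordinates with $|W|\le\Gamma:=Ch^{-3/8}$ and $E[WF]=T_{j^*}\mu$ on both cells.

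*Step 2: the penalty.* Let $j<j^*$ and $\alpha=\alpha(\theta,\theta')$. Every filter counted by $N_{\theta\theta'}$ lies within $C\alpha$ of one of at most $2n$ bounded segments in the directions $S^d\theta$. A volume comparison gives

$$N_{\theta\theta'}\le(Cn/\delta_j)\,\big(C(1+\alpha/\delta_j)\big)^n .$$

As $\log(1/\delta_j)\le Cn$, we obtain $H\le Cn\log(2+\alpha/\delta_j)\le Cn^2$. With $\varrho=\alpha\sqrt n/t_j$, we have $\alpha/\delta_j=2^{j(s+1)}\varrho$. Hence

$$\Lambda^2H\le Cn^2+Cn^2\min(1,\varrho^{-2})\log(2+2^{j(s+1)}\varrho)\le C(j+1)n^2. \tag{17}$$

Thus the pairs that need large weights carry a small penalty. For $j=j^*$ we also have $H\le Cn^2$.

*Step 3: fluctuations of the input.* Put

$$Z(G)=\frac1{M'}\sum_k(WG)(\mathbf u_k)-E[WG].$$

Let $\Xi=\Gamma\sqrt{L/(Mt_j)}$ for $j<j^*$, and $\Xi=\Gamma\sqrt{n/M}$ for $j=j^*$. If $G$ depends on the first $Cn$ coordinates and $2\le\beta\le Cn^2$, then

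$$\|Z(G)\|_{L^\beta}\le C\,\Xi\sqrt\beta\,\sup|G|. \tag{18}$$

For $j=j^*$, split the sum into $O(n)$ sums of independent terms and use Hoeffding's inequality.

For $j<j^*$, let $|G|\le1$ and subtract from $WG$ its conditional mean given the tail. Along each residue class of times modulo $L$, this gives martingale differences. By (9), they are bounded by $2\Gamma/t_j$ and have conditional variances at most $\Gamma^2/t_j$. The martingale Bernstein inequality (Freedman [1975]) bounds the $L^\beta$ norm of a martingale with increments at most $B$ and total conditional variance at most $V$ by $C(\sqrt{\beta V}+\beta B)$. The subtracted means are bounded by $\Gamma$ and are handled by Hoeffding's inequality as before. Altogether,

$$\|Z(G)\|_{L^\beta}\le C\Gamma\Big(\sqrt{\frac{L\beta}{Mt_j}}+\frac{L\beta}{Mt_j}+\sqrt{\frac{n\beta}M}\Big).$$

The first term dominates, since $h\le t_j\le h^{1/4}$. This proves (18).

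The random variable $\|\omega\|_2$ has $L^H$ norm at most $C\Xi$. For $j=j^*$ this is immediate. For $j<j^*$ it follows from (18) and

$$\|\omega\|_2^2\le\frac{\Gamma}{M't_j}\big(\Gamma+|Z(\operatorname{sgn}W)|\big).$$

*Step 4: the supremum over a cell.* All internal signals lie in one fixed interval. Expand $\mu\in\mathcal H$ in the cosine basis $\{\mathsf c_\ell\}$ of that interval. Since $\mu$ is Lipschitz, its coefficients satisfy $\sum(1+\ell^2)\mu_\ell^2\le C$. For $X=\langle S^i\lambda,u\rangle$ with a fixed filter $\lambda$, this gives

$$\sup_{\mu\in\mathcal H}|Z(\mu(X))|\le C\Big(\sum_\ell\frac{Z(\mathsf c_\ell(X))^2}{1+\ell^2}\Big)^{1/2}.$$

By Minkowski's inequality and (18), the $L^H$ norm of the right side is at most $C\Xi\sqrt H$. We use this at the centre of each of the two cells.

For $j<j^*$, another filter in the cell gives a signal $X'$ with $|X-X'|\le\sqrt n\delta_j\le h$. Then $|\mathsf c_\ell(X)-\mathsf c_\ell(X')|\le C(\ell h)^{1/4}$. The same argument bounds the $L^\beta$ norm of $\sup_\mu|Z(\mu(X)-\mu(X'))|$ by $Ch^{1/4}\Xi\sqrt\beta$. With $\beta=H+\log|\mathcal N|\le Cn^2$, the maximum over the filters in the cell has $L^H$ norm at most $Ch^{1/4}n\Xi\le C\Xi$.

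Summing over $i$ with the bounds $|\gamma_i|\le2c_1\rho^i$ covers all $\gamma$. So the left side of (16) is at most $C\Xi\sqrt H$ plus the bias in (10), which is absent for $j=j^*$. Since $n/\sqrt{Mh}\le Ch^s$, inequality (17) gives

$$\Xi\sqrt H\le C(j+1)2^{-3j/8}h^s\qquad(j<j^*).$$

For $j=j^*$ we have $\Xi\sqrt H\le C\sqrt n\,h^{1/8}h^s$. This proves (16).

*Step 5: combining the pairs.* Replacing the true filters by close elements of $\mathcal N$ changes $F$ uniformly by at most $C/M$. Let $\mathcal C_\theta$ contain the resulting triple, and put

$$Y_{\theta'}=\Big|\sum_k\omega_k^{\theta\theta'}y_k-T_j\mu\Big|.$$

The replacement contributes at most $C\|\omega^{\theta\theta'}\|_2$ to $Y_{\theta'}$. Given the inputs, the noise term has $L^H$ norm at most $C\sqrt H\|\omega^{\theta\theta'}\|_2$, by (A4). Thus (16) gives $\|Y_{\theta'}\|_{L^H}\le C_1\varepsilon_j$ for $H=H_{\theta\theta'}$.

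By the symmetry of the weights, $\widehat T_j$ lies between the minimum and the maximum over $\theta'$ of $\sum_k\omega_k^{\theta\theta'}y_k$. Hence $|\widehat T_j-T_j\mu|\le\max_{\theta'}Y_{\theta'}$. Since $H_{\theta\theta'}\ge n$, inequality (13) gives

$$E\max_{\theta'}\Big(\frac{Y_{\theta'}}{eC_1\varepsilon_j}\Big)^n\le1+\sum_{\theta'}e^{-H_{\theta\theta'}}\le2 .$$

Summing over $j$ and using (8), we obtain $\|\widehat\mu_M(x)-\mu(x)\|_{L^n}\le Ch^s$. The maximum over the grid costs a factor $(M+1)^{1/n}\le C$. Passing to points off the grid adds at most $C/M\le Ch^s$. ■

*Optimality of the rate.*

**Theorem 5.** Let (A1) hold with $f$ bounded, let the noise be i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ and independent of the input, and let $x\in U$. For all large $M$, every estimate $\widetilde\mu$ satisfies

$$\sup E|\widetilde\mu(x)-\mu(x)|^2\ge c\Big(\frac{\log^2M}{M}\Big)^{2s/(2s+1)},$$

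where the supremum is over the Wiener systems satisfying (A2) and (A3).

*Proof.* We may reveal the whole past of the input to the estimate. Let $n'=\lfloor\log(1/h)/(4\log(1/\rho))\rfloor$, and let $\mathcal E$ be the set of $\vartheta\in\mathbb R^{n'}$ with entries in $h^{1/2}\mathbb Z\cap[0,h^{1/4}]$. Then $\log|\mathcal E|\ge c\log^2M$. The filters

$$\lambda^\vartheta=(1,\vartheta_1,\dots,\vartheta_{n'},0,\dots)\big/\big(1+\textstyle\sum_i\vartheta_i\big)$$

satisfy (A2), and their denominators are at most two for large $M$.

Take a smooth function $0\le\varphi\le1$ supported in $[-1,1]$ with $\varphi(0)=1$. Put $\tau=\varepsilon h^s$ and $\mu_1=\tau\varphi((\cdot-x)/h)$. For small $\varepsilon$ we have $\mu_1\in\mathcal H$.

Let $\Upsilon$ be the likelihood ratio of the uniform mixture of the systems $(\lambda^\vartheta,\mu_1)$ with respect to the system with $\mu=0$. Integrating out the Gaussian noise gives

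$$E_0\Upsilon^2\le|\mathcal E|^{-2}\sum_{\vartheta,\vartheta'}E\exp\Big(\frac{\tau^2}{\sigma^2}\sum_{k=1}^MI_k\Big),$$

where $I_k$ indicates that both internal signals at time $k$ are within $h$ of $x$.

Conditioning on the earlier inputs shows that $P(I_k=1)\le Ch$. If $\vartheta\ne\vartheta'$, the event also requires $|\sum_i(\vartheta_i-\vartheta_i')(u_{k-i}-x)|\le4h$. One coefficient here has modulus at least $h^{1/2}$, so in this case $P(I_k=1)\le Ch^{3/2}$.

The $I_k$ are independent along residue classes modulo $n'+1$, and $(n'+1)\tau^2\le\sigma^2$ for large $M$. Hölder's inequality over these classes bounds each expectation by $\exp(CM\tau^2P(I_1=1))$. Since $Mh^{2s+1}=\log^2M$,

$$E_0\Upsilon^2\le|\mathcal E|^{-1}e^{C\varepsilon^2\log^2M}+e^{C\sqrt h\log^2M}\le3$$

for small $\varepsilon$ and large $M$.

Let $R$ be the maximal risk of $\widetilde\mu$. Under the mixture, $E|\widetilde\mu(x)-\tau|\le\sqrt R$. By the Cauchy-Schwarz inequality, also $E|\widetilde\mu(x)|=E_0[\Upsilon|\widetilde\mu(x)|]\le\sqrt{3R}$. Hence $\tau\le(1+\sqrt3)\sqrt R$. ■

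## 5. OTHER BLOCK-ORIENTED STRUCTURES

Theorem 4 includes Hammerstein systems, although we do not claim that its rate is sharp on that subclass. For Wiener systems, (A1) can be reduced to the local condition of Mzyk [2010].

**Theorem 6.** Consider a Wiener system satisfying (A2)-(A4). Let the input be i.i.d. in $U$, with a density that is continuous and positive in a neighbourhood of $x\in U$. Compute (14) at $x$, with $\gamma=(1,0,\dots)$ in all cells. Then, uniformly over these systems and for large $M$,

$$E|\widehat\mu_M(x)-\mu(x)|^2\le C(\log^2M/M)^{2s/(2s+1)}.$$

*Proof.* Parts (c) and (d) of Proposition 1 remain true with short intervals centred at $x$. In Proposition 3 only the directions $\theta,\theta'$ now occur. We may therefore keep $L$ constant and give every non-pivot head coordinate the narrow density at $x$. That proof then uses only the local condition.

It remains to replace Proposition 2. Let $X=\langle\lambda,u\rangle$ and $\tilde X=\langle\tilde\lambda,u\rangle$, and put $\epsilon=E|\mu(X)-\tilde\mu(\tilde X)|$ and $\Delta=\|\lambda-\tilde\lambda\|_1$. Choose $a'$ such that $f$ lies between positive constants on $[x-4a',x+4a']$.

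Condition a long fixed window of coordinates to lie within $3a'$ of $x$. This changes the law by a bounded density. One difference from Proposition 1(b) removes $\tilde\mu$, and Proposition 1(c) gives

$$\|\nabla_\tau\mu\|_{L^1[x-2a',x+2a']}\le C\epsilon,\qquad|\tau|\le c\Delta/n.$$

By telescoping, the norm on $[x-a',x+a']$ is at most $Cn\epsilon$ for $|\tau|\le\Delta':=\min(\Delta,a')$.

Next condition a long fixed window to lie within $2a$ of $x$, with $a$ so small that $X$ and $\tilde X$ stay within $a'/4$ of $x$. Then $|X-\tilde X|\le\Delta'/2$. Under this law, (5) gives $E|\mu(X)-\mu(\tilde X)|\le Cn\epsilon$, and so $E|(\mu-\tilde\mu)(\tilde X)|\le Cn\epsilon$. By Proposition 1(c),

$$\|\mu-\tilde\mu\|_{L^1[x-a,x+a]}\le Cn\epsilon .$$

This inequality replaces (3) in Step 1 of the proof of Theorem 4. The remaining steps are unchanged. ■

## 6. CONCLUSIONS

Under (A1)-(A3), with a bounded input density and Gaussian white noise, the minimax squared error for the static characteristic has the exact order $(\log^2M/M)^{2s/(2s+1)}$. The order is the same for pointwise loss and for uniform loss on compact subintervals, and it is the same for Wiener and Wiener-Hammerstein systems. The factor $\log^2M$ is the logarithm of the number of distinguishable first filters. The unknown second filter does not change the order.

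The estimate involves $\exp\{O(\log^2M)\}$ convex problems and has not been implemented. Polynomial-time computation, adaptation to the constants of the class, and smoothness $s<1$ are not settled here.
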